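# How Rare Is Too Rare: Weight Growth, Consistency and Differential Privacy of Dropout with Rare Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The known fast rates for dropout are inversely proportional to the smallest second moment of a feature. For indicator features they become vacuous as soon as one feature is rare. We determine the true effect of rare features on dropout least squares. We assume only that labels are bounded and that each example has at most $k$ active features, each equal to $\pm1$.

The answer has a phase transition in the probability $q$ of keeping a feature. With $p$ features and $n$ samples, where $\log n\ll p\ll n$, the minimax excess dropout risk has order $p/n$ if $q(k-1)<1$. At $q(k-1)=1$ it is larger by the factor $(\log(n/p)/\log\log(n/p))^2$. If $q(k-1)>1$ it has order $(p/n)^\beta$, for an explicit exponent $\beta(k,q)\in(0,1)$. The unconstrained dropout minimizer attains all three rates. Without dropout, and for $k\ge3$, no method that outputs a weight vector has a vanishing rate.

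We also find the sharp dependence on the frequency of the rarest feature, and the minimax rate under pure differential privacy.

## 1 Introduction

Dropout is often applied to sparse indicator features, such as words or categorical codes, and most such features are rare. Jain, Kulkarni, Thakurta and Williams (2015) explained its good behavior on convex problems by strong convexity: averaging over the masks adds the diagonal of the second moment matrix to the Hessian. Their excess risk and privacy guarantees are therefore governed by $\Delta=\min_j\mathbb E[x_j^2]$, or by its empirical counterpart. For indicators, $\Delta$ is the frequency of the rarest feature, and the guarantees say nothing once $\Delta\le1/n$.

We ask whether the rarest feature really matters. One might expect that it does not, since a rare feature affects few predictions. But dropout penalizes each weight in proportion to the frequency of its feature, so rare features are also the least regularized. We settle the question for least squares, up to constant factors that depend only on the sparsity $k$ and the keep probability $q$.

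***Size of the dropout weights.*** Strong convexity bounds the weight of a feature of frequency $\tau$ by $O(\tau^{-1/2})$. We show that the true worst case is smaller, and that it depends on $q(k-1)$. This is the expected number of other features that survive alongside a given one in an example with $k$ active features. If it is less than one, all weights are bounded. If it exceeds one, frequent features can push the weights of rarer ones outward, which in turn push still rarer ones. The weights then reach $\tau^{-1/r_*}$, for an exponent $r_*>2$ that we compute (Theorem 1).

***Excess risk bounds.*** We use this to determine the minimax excess dropout risk as a function of $n$, $p$ and $\Delta$, including $\Delta=0$ (Theorem 3). At the customary value $q=1/2$, the distribution-free rate is $p/n$ for $k=2$ and loses logarithmic factors for $k=3$. It is about $(p/n)^{0.83}$ for $k=4$ and $(p/n)^{0.46}$ for $k=10$. To our knowledge, these are the first rates for dropout least squares that need no norm constraint, moment comparison or lower bound on frequencies.

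***Private learning.*** The private algorithms of Jain et al. test a lower bound on the feature frequencies and abort if the test fails. Our weight bounds give an $\epsilon$-differentially private algorithm that needs no test, and we prove that its rate is optimal (Theorem 6).

**Paper organization.** Section 2 bounds the weights, Section 3 gives the rates and compares them with earlier work, and Section 4 treats privacy. Appendices A and B contain the deferred proofs.

## 2 Size of the dropout weights

***Problem setting.*** Fix an integer $k\ge2$. An example $(x,y)$ has $|y|\le1$ and $x\in\{-1,0,1\}^p$, with at most $k$ nonzero (*active*) coordinates. Its distribution $P$ is otherwise arbitrary. The *frequency* of feature $j$ is $\pi_j=\mathbb E[x_j^2]$, and we write $\|v\|_\pi^2=\sum_j\pi_jv_j^2$. All our lower bounds use features in $\{0,1\}$.

***Dropout heuristic.*** Fix $q\in(0,1)$ and put $\gamma=(1-q)/q$. Let $b$ have independent Bernoulli$(q)$ coordinates, and let $*$ be the coordinatewise product. The dropout risk is

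$$
\mathsf{Risk}(\theta)=\mathbb E\big(y-q^{-1}\langle\theta,x*b\rangle\big)^2=\mathbb E\big(y-\langle\theta,x\rangle\big)^2+\gamma\|\theta\|_\pi^2 .
$$

For $q=1/2$ this is the risk in Lemma 4 of Jain et al. Let $\theta^*$ be its minimizer over $\mathbb R^p$, with $\theta_j^*=0$ when $\pi_j=0$. It is characterized by the normal equations

$$
\mathbb E\big[x_j(\langle\theta^*,x\rangle+\gamma\theta_j^*x_j-y)\big]=0,\qquad j\in[p].\tag{1}
$$

Write $\mathsf{Excess}(\theta)=\mathsf{Risk}(\theta)-\mathsf{Risk}(\theta^*)$. Since $\mathbb E\langle v,x\rangle^2\le k\|v\|_\pi^2$,

$$
\gamma\|\theta-\theta^*\|_\pi^2\le\mathsf{Excess}(\theta)\le(k+\gamma)\|\theta-\theta^*\|_\pi^2.\tag{2}
$$

Throughout, $c$ and $C$, with or without subscripts, are positive constants depending only on $k$ and $q$.

***The growth function.*** Suppose $q(k-1)>1$. Call a pair $(a,\rho)$ *admissible* if $a$ and $m=k-a$ are positive integers and $1<\rho<m/(a+\gamma)$. Such pairs exist, with $a=1$. Define $r(a,\rho)$ and $r_*$ by

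$$
\rho^{\,r(a,\rho)-1}=\frac{m\,(m+\gamma-a\rho)}{a\,(m-(a+\gamma)\rho)},\qquad r_*=\min_{(a,\rho)\text{ admissible}}r(a,\rho).\tag{3}
$$

Lemma 2 shows that the minimum is attained and that $r_*>2$. For $0<\tau\le e^{-e}$ let

$$
W(\tau)=\begin{cases}1,&q(k-1)<1,\\[2pt] \log(1/\tau)/\log\log(1/\tau),&q(k-1)=1,\\[2pt] \tau^{-1/r_*},&q(k-1)>1,\end{cases}
$$

and let $W(\tau)=W(e^{-e})$ for larger $\tau$. In each case there is a constant $\kappa\in(0,1)$ such that

$$
1\le W(\tau)^2\le W(\tau')^2\le C(\tau/\tau')^\kappa\,W(\tau)^2\qquad\text{for }0<\tau'\le\tau.\tag{4}
$$

**Theorem 1 (Weight growth).** *Let $M=\max_j|\theta_j^*x_j|$ be the largest active weight in a random example.*

*(i) There is a constant $C_0$ such that, for every $P$ and every $\tau>0$,*

$$
\mathbb E\big[M^2\mathbf 1\{M>t\}\big]\le\tau t^2,\qquad\text{where }t=C_0W(\tau).
$$

*In particular, taking $\tau=\pi_j/2$ gives $|\theta_j^*|\le CW(\pi_j)$.*

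*(ii) For every $0<\tau\le c$ there is a distribution with at most $C\log(1/\tau)$ features, all of frequency at least $\tau$, such that $\|\theta^*\|_\infty\ge cW(\tau)$. It puts mass at least $1/2$ on the example $(0,0)$.*

Thus $W(\tau)$ is the order of the largest weight that dropout can give to a feature of frequency $\tau$. Part (i) also applies to the empirical distribution of any data set.

The proof reduces to an inequality about a single example. Write $z^{\langle\alpha\rangle}=\operatorname{sign}(z)|z|^\alpha$. For $u\in\mathbb R^k$ with $S=\sum_ju_j$, define

$$
F_r(u)=\sum_{j=1}^ku_j^{\langle r-1\rangle}(S+\gamma u_j).
$$

**Lemma 2.** *(a) If $q(k-1)=1$, then $F_r(u)\ge c\,\frac{\log r}{r}\|u\|_\infty^r$ for all $r\ge2$.*

*(b) If $q(k-1)>1$, then the minimum in (3) is attained, $r_*>2$, and $F_r(u)\ge c\,(r_*-r)\|u\|_\infty^r$ for $2\le r\le r_*$.*

The lemma is proved in Appendix A.

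*Proof of Theorem 1(i).* We may assume $\tau\le e^{-e}$. Let $u\in\mathbb R^k$ list the numbers $\theta_j^*x_j$ over the active features, padded with zeros, so that $M=\|u\|_\infty$. For an odd function $\varphi$, multiply (1) by $\varphi(\theta_j^*)$ and sum over $j$. This gives

$$
\mathbb E\sum_j\varphi(u_j)(S+\gamma u_j)=\mathbb E\Big[y\sum_j\varphi(u_j)\Big].\tag{5}
$$

Suppose $F_r\ge\lambda\|\cdot\|_\infty^r$ for some $\lambda>0$. Taking $\varphi(z)=z^{\langle r-1\rangle}$ gives $\lambda\,\mathbb EM^r\le k\,\mathbb EM^{r-1}$, and so

$$
(\mathbb EM^r)^{1/r}\le k/\lambda.\tag{6}
$$

*Case $q(k-1)<1$.* Equation (1) at a coordinate of largest modulus gives $\|\theta^*\|_\infty/q\le1+(k-1)\|\theta^*\|_\infty$. Hence $M\le q/(1-q(k-1))$.

*Case $q(k-1)=1$.* Take $r=\log(1/\tau)$. By Lemma 2(a) and (6), $(\mathbb EM^r)^{1/r}\le t/e$ if $C_0$ is large. Then $\mathbb E[M^2\mathbf 1\{M>t\}]\le t^{2-r}\,\mathbb EM^r\le\tau t^2$.

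*Case $q(k-1)>1$.* Put $r=r_*$. The bound (6) degenerates at this exponent, so we damp the test function. Fix a small constant $0<\nu\le\min(1,r-2)$. For any $t>0$ define $\varphi(0)=0$ and

$$
\varphi(z)=z^{\langle r-1\rangle}\frac{\zeta(z)}{1+\zeta(z)},\qquad\zeta(z)=(t/|z|)^\nu .
$$

Consider an example with $M>0$, and let $j$ range over the nonzero entries of $u$. Put $\zeta_0=\zeta(M)$, $\zeta_j=\zeta(u_j)$ and $T_j=u_j^{\langle r-1\rangle}(S+\gamma u_j)$. We use the identity

$$
(1+\zeta_0)^2\frac{\zeta_j}{1+\zeta_j}=\zeta_0^2+\zeta_j-\frac{(\zeta_j-\zeta_0)^2}{1+\zeta_j}.
$$

Multiply it by $T_j$ and sum. By Lemma 2(b), the first two terms contribute

$$
\zeta_0^2F_r(u)+t^\nu F_{r-\nu}(u)\ge c\nu\,\zeta_0M^r,
$$

with $c$ independent of $\nu$. For the third term, let $z_j=|u_j|/M\in(0,1]$. Then $\zeta_j=\zeta_0z_j^{-\nu}$ and $|T_j|\le(k+\gamma)M^rz_j^{r-1}$. Since $1-z_j^\nu\le\nu\log(1/z_j)$ and $r-1-\nu\ge1$,

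$$
|T_j|\frac{(\zeta_j-\zeta_0)^2}{\zeta_j}\le(k+\gamma)\,\zeta_0M^rz_j^{r-1-\nu}(1-z_j^\nu)^2\le(k+\gamma)\,\nu^2\zeta_0M^r.
$$

For a small enough constant $\nu$ we conclude that

$$
\sum_j\varphi(u_j)(S+\gamma u_j)\ge c\,M^r\frac{\zeta_0}{(1+\zeta_0)^2}.
$$

This is nonnegative, and it is at least $ct^r$ when $t<M\le2t$. The right side of (5) is at most $k\,\mathbb EM^{r-1}$, which is bounded by (6) at the exponent $r-\nu$. Hence $\Pr[t<M\le2t]\le Ct^{-r}$ for all $t>0$. Summing over dyadic intervals gives $\mathbb E[M^2\mathbf 1\{M>t\}]\le Ct^{2-r}$, which is the claim. ∎

*Proof of Theorem 1(ii).* If $q(k-1)<1$, take one feature and put mass $1/2$ on each of $(1,1)$ and $(0,0)$. Then $\theta^*=q$.

In the other two cases we use levels $0,\dots,L$, each with $k$ features. We will arrange that every feature of level $l$ has weight $(-1)^lv_l$, with $v_0=q/2$. The examples are of the following types, with features chosen uniformly at random within their levels.

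- Type $0$ has one feature of level $0$, and label $1$.
- Type $l$, for $1\le l\le L$, has $a$ features of level $l$, $m=k-a$ features of level $l-1$, and label $(-1)^ly_0$.
- Type $L+1$ has one feature of level $L$, and label $0$.

Type $l$ has mass $\mu_l$, and the remaining mass is on $(0,0)$. By symmetry it is enough to check the sum of the equations (1) over each level. These sums vanish exactly when

$$
\mu_lA_l=\mu_{l+1}B_{l+1},\qquad0\le l\le L,\tag{7}
$$

where $A_0=1/2$, $B_{L+1}=v_L/q$, and for $1\le l\le L$

$$
A_l=a\big(mv_{l-1}-(a+\gamma)v_l+y_0\big),\qquad B_l=m\big((m+\gamma)v_{l-1}-av_l+y_0\big).
$$

If all these numbers are positive, (7) defines positive masses starting from $\mu_0$.

When $q(k-1)>1$, take a minimizing pair $(a,\rho)$ in (3), $y_0=0$ and $v_l=v_0\rho^l$. Admissibility gives positivity, and (3) gives $\mu_{l+1}/\mu_l=\rho^{-r_*}$ for $1\le l<L$. The ratios $\mu_1/\mu_0$ and $\mu_{L+1}/\mu_L$ are constants.

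When $q(k-1)=1$, take $a=1$, $y_0=1$ and $v_l=(l+1)q/2$. Then $A_l=1/2$ and $1\le B_l\le Cl$, so $(Cl)^{-l}\le\mu_l/\mu_0\le2^{-l}$ for $l\ge1$.

In both cases a small constant $\mu_0$ makes the total mass of the types at most $1/2$, for every $L\ge1$. Take the largest $L$ for which $\mu_0,\dots,\mu_L\ge k\tau$. Then all frequencies are at least $\tau$, $L\le C\log(1/\tau)$, and $v_L\ge cW(\tau)$. ∎

### 2.1 Application: dropout at rate one half

Define $\beta=1-2/r_*$. For $q=1/2$ the critical sparsity is $k=3$, and evaluating (3) numerically gives the following approximate values.

| $k$ | 4 | 5 | 10 | 100 |
|---|---|---|---|---|
| $r_*$ | 11.8 | 6.8 | 3.7 | 2.35 |
| $\beta$ | 0.83 | 0.71 | 0.46 | 0.15 |

For every fixed $q$ we have $\beta=\Theta(k^{-1/2})$ as $k\to\infty$. Indeed, with $z=a\rho/m$, equation (3) gives

$$
\rho^{\,r(a,\rho)-2}=\frac{1+\gamma/m-z}{z(1-z-\gamma z/a)}\ge\frac1z+\frac{\gamma}{a(1-z)}\ge\big(1+\sqrt{\gamma/a}\big)^2 .
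$$

Since $\log\rho\le\log(k/a)\le\sqrt{k/a}$, it follows that $r_*-2\ge2\log(1+\sqrt\gamma)/\sqrt k$. Conversely, the choice $a=\lceil k/4\rceil$, $z=1-k^{-1/2}$ gives $r_*-2=O(k^{-1/2})$.

## 3 Minimax rates of convergence for dropout

***Problem setting.*** Let $D$ consist of $n$ independent examples from $P$. Let $J(\theta;D)$ be the dropout risk of the empirical distribution, and let $\hat\theta$ be its minimizer over $\mathbb R^p$, with weight zero on unseen features. The dropout gradient descent of Jain et al. is stochastic gradient descent on $J$. For $\Delta\ge0$, let $\mathcal P(\Delta)$ be the set of distributions whose frequencies are all at least $\Delta$.

**Theorem 3 (Minimax excess risk).** *Let $\xi=\max(\Delta,1/n)$.*

*(i) For every $P\in\mathcal P(\Delta)$ and every positive $d\ge\sum_j\min(1,n\pi_j)$, in particular for $d=p$,*

$$
\mathbb E\,\mathsf{Excess}(\hat\theta)\le C\,\frac dn\,W(d\xi)^2 .
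$$

*(ii) Suppose $p\xi\le c$ and $p\ge C\log n$. For every estimator $\tilde\theta$ with values in $\mathbb R^p$ there is a $P\in\mathcal P(\Delta)$ with*

$$
\mathbb E\,\mathsf{Excess}(\tilde\theta)\ge c\,\frac pn\,W(p\xi)^2 .
$$

The proof is in Appendix B. For $\Delta=0$ the minimax rate is therefore

$$
\frac pn,\qquad\frac pn\left(\frac{\log(n/p)}{\log\log(n/p)}\right)^2,\qquad\left(\frac pn\right)^{\beta},
$$

according as $q(k-1)$ is less than, equal to, or greater than one. In the last case and for $\Delta\ge1/n$, the rate is $(p\Delta)^\beta/(\Delta n)$. The estimator $\hat\theta$ does not need to know $\Delta$ or $k$. The smallest allowed $d$ is within a constant factor of the expected number of distinct features in the sample, so part (i) can be useful even when $p\gg n$.

Sparsity and discreteness alone do not give a rate. Dropout is needed.

**Proposition 4 (No rate without dropout).** *Let $q=1$, $k\ge3$ and $p\ge8+\log_2n$. Every estimator with values in $\mathbb R^p$ has expected excess risk at least $1/400$ on some distribution.*

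***Note.*** Like the bounds of Jain et al., Theorem 3 concerns the dropout risk. It is proved for the squared loss only, and its constants are not uniform in $k$ and $q$. Some discreteness of the features is necessary. With a single real feature, the excess dropout risk of $\theta$ is $q$ times the ordinary excess risk of $\theta/q$, and Shamir (2015) shows that the latter has no distribution-free rate.

### 3.1 Comparison to related work

The closest result is Theorem 3 of Jain et al. (2015), whose statistical term is $O((GB)^2\log n/(\Delta n))$. Here $B$ bounds $\|x\|_2$, and $G$ is a Lipschitz constant of the loss. That theorem covers more general losses and features. For least squares, however, a finite $G$ requires a constraint on the weights. Theorem 3 above needs no constraint. Even if $G$ is treated as a constant, it replaces $1/(\Delta n)$ by $(p\Delta)^\beta/(\Delta n)$ or better, and it remains informative at $\Delta=0$. (Note that $p\Delta\le k$ always holds.)

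Wager, Wang and Liang (2013) observed that dropout penalizes rare features lightly. Wager et al. (2014) obtained improved classification bounds under a Poisson topic model. Ayme et al. (2023) studied the same quadratic risk in the context of zero imputation. Their final bounds on the weights and on the excess risk also contain the factor $1/\Delta$. Yan and Bien (2021) showed that ordinary least squares cannot consistently estimate the coefficient of a very rare feature, and proposed aggregating such features using side information.

For general distribution-free regression, estimators that output a weight vector have no rate without a norm bound (Shamir, 2015). Nonlinear predictors achieve $O(p/n)$ (Forster and Warmuth, 2002; Mourtada, Vaškevičius and Zhivotovskiy, 2021), and our lower bounds do not apply to them. We borrow from Shamir the idea of perturbing a distribution by rare examples that punish a large weight. In his setting the large weight comes from a small feature value. In ours it comes from Theorem 1(ii).

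Testing an equation against powers of its solution is a standard tool for elliptic equations, and Theorem 1(i) is analogous to the higher integrability theorem of Meyers (1963). Lemma 2(b) rests on showing that an extremal vector takes only two values. A similar phenomenon is known for the norm of the centering projection on $\ell_r^k$ (Skrzypek, 2009; Lewicki and Skrzypek, 2016). We give a direct proof for our functional.

## 4 Private regression using dropout

**Definition 5 (Dwork et al., 2006).** An algorithm $\mathcal A$ is *$\epsilon$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for every event $E$ and all data sets $D,D'$ that differ in one example.

***Background.*** The exponential mechanism (McSherry and Talwar, 2007; see Bassily, Smith and Thakurta, 2014, for convex losses) needs a bounded parameter set. Theorem 1 tells us how to choose that set without looking at the data.

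> **Algorithm 1: Private dropout regression**
>
> **Input:** data set $D$, privacy parameter $\epsilon\in(0,1]$.
>
> 1. Set $\tau=p/(\epsilon n)$, $t=C_0W(\tau)$ and $\Gamma=(1+kt)^2+\gamma kt^2$.
> 2. Output $\tilde\theta\in[-t,t]^p$, drawn with density proportional to $\exp(-\epsilon nJ(\theta;D)/(2\Gamma))$.

**Theorem 6 (Private minimax excess risk).** *Algorithm 1 is $\epsilon$-differentially private, and for every $P$,*

$$
\mathbb E\,\mathsf{Excess}(\tilde\theta)\le C\tau W(\tau)^2,\qquad\tau=\frac p{\epsilon n}.
$$

*If $\tau\le c$ and $p\ge C\log n$, then every $\epsilon$-differentially private estimator with values in $\mathbb R^p$ has expected excess risk at least $c\tau W(\tau)^2$ on some distribution.*

*Proof.* On the cube, the dropout loss of each example lies in $[0,\Gamma]$. Changing one example therefore changes $J$ by at most $\Gamma/n$, which gives privacy.

*Upper bound.* Let $f$ be a convex function on a convex body $K\subset\mathbb R^p$. Under the density proportional to $e^{-\lambda f}$ we have $\mathbb Ef-\min_Kf\le p/\lambda$. To see this standard fact, translate so that the minimum is $f(0)=0$. By convexity,

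$$
\lambda^p\int_Ke^{-\lambda f}=\int_{\lambda K}e^{-\lambda f(z/\lambda)}\,dz
$$

is nondecreasing in $\lambda$. Taking the logarithmic derivative proves the fact.

Apply Theorem 1(i) and (2) to the empirical distribution, whose frequencies we denote by $\hat\pi$. They show that clipping $\hat\theta$ to the cube raises $J$ by at most $(k+\gamma)k\tau t^2$. Hence

$$
\gamma\,\mathbb E\|\tilde\theta-\hat\theta\|_{\hat\pi}^2\le\mathbb E\big[J(\tilde\theta;D)-J(\hat\theta;D)\big]\le2\Gamma\tau+(k+\gamma)k\tau t^2\le C\tau t^2.
$$

Now use (12), (13) and (14) from Appendix B.1, with $\Delta=0$ and $d=p$. Since $\|\tilde\theta\|_\infty\le t$, they give

$$
\mathbb E\|\tilde\theta-\theta^*\|_\pi^2\le C\tau t^2+C\,\frac pn\,W(p/n)^2+C\,\frac pn\,t^2 .
$$

As $p/n\le\tau$, (4) bounds the right side by $C\tau W(\tau)^2$. Then (2) gives the claim.

*Lower bound.* We use a packing argument in the style of Hardt and Talwar (2010). Apply Lemma 7 of Appendix B.2 with $\xi=1/(\epsilon n)$ and $\eta=c_1\xi$. It gives at least $2^{N/8}$ distributions $P_\sigma$ and disjoint sets $E_\sigma$, such that every $\theta\notin E_\sigma$ has excess risk at least $c\,c_1^2\,\tau W(\tau)^2$ under $P_\sigma$.

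Suppose that for every $\sigma$ the output lies in $E_\sigma$ with probability at least $1/2$ under $P_\sigma$. Fix $\sigma_0$. Samples from $P_\sigma$ and $P_{\sigma_0}$ can be coupled to differ in at most $nN\eta=c_1N/\epsilon$ examples in expectation. They then differ in at most $4c_1N/\epsilon$ examples with probability at least $3/4$. By repeated use of Definition 5, each $E_\sigma$ has probability at least $e^{-4c_1N}/4$ under $P_{\sigma_0}$. Since $N\ge32$, this contradicts disjointness if $c_1$ is small. ∎

## A Proof of Lemma 2 (The single-example inequality)

### A.1 The case $q(k-1)=1$

Here $k\ge3$ and $\gamma=k-2$. Expanding the products shows that

$$
F_r(u)=\sum_{i<j}(u_i+u_j)\big(u_i^{\langle r-1\rangle}+u_j^{\langle r-1\rangle}\big),
$$

and every term is nonnegative. By symmetry and homogeneity, assume $u_1=\|u\|_\infty=1$. Put $s=r^{-1/(2r)}$.

If $u_2,u_3<-s$, the term of the pair $(2,3)$ is at least $4s^r=4r^{-1/2}$. Otherwise the term of $(1,2)$ or of $(1,3)$ is at least $(1-s)(1-s^{r-1})$. Since $1-s\ge c(\log r)/r$ and $1-s^{r-1}\ge1-2^{-1/4}$, part (a) follows.

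### A.2 The case $q(k-1)>1$

Let $u(a,\rho)$ have $a$ entries equal to $\rho$ and $m=k-a$ entries equal to $-1$. Then

$$
F_r(u(a,\rho))=m(m+\gamma-a\rho)-a\rho^{r-1}\big(m-(a+\gamma)\rho\big).\tag{8}
$$

For an admissible pair this decreases in $r$ and vanishes at $r(a,\rho)$. Since $F_2(u)=S^2+\gamma\|u\|_2^2$ is positive definite, $r(a,\rho)>2$.

Let $r_0$ be the least $r\ge2$ at which the minimum of $F_r$ on the unit sphere is zero. By continuity it exists, and $2<r_0\le r(a,\rho)$ for every admissible pair. We show that equality holds for some pair.

*Step 1: a minimizer takes at most three values.* Write $F=F_{r_0}$ and $\alpha=r_0-1>1$. Let $u\ne0$ be a zero of $F$. It is a global minimizer. With $S'=\sum_ju_j^{\langle\alpha\rangle}$ we have $F(u)=SS'+\gamma\|u\|_{r_0}^{r_0}$, so $SS'<0$. Replacing $u$ by $-u$ if necessary, assume $S<0<S'$.

Put $\lambda=S'/|S|$ and $K=\gamma r_0/|S|$. The equation $\nabla F(u)=0$ says that each $u_j$ is a root of

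$$
h(z)=\lambda-\alpha|z|^{\alpha-1}+Kz^{\langle\alpha\rangle}.
$$

Since $h(0)>0$, no entry of $u$ vanishes, and $F$ is smooth near $u$. The function $h$ has exactly one negative root, say $-s_0$. Its positive roots exceed $s_0$, because $h(z)>h(-z)$ for $z>0$. On $(0,\infty)$ it first decreases and then increases, so it has at most two positive roots.

*Step 2: only one positive value occurs.* Suppose two occur. Scale $u$ so that they are $s$ and $1$, with $s_0<s<1$. Then $h'(s)<0$. If two entries $u_i,u_j$ were equal to $s$, the second derivative of $F$ along $e_i-e_j$ would be $2|S|h'(s)<0$. So $s$ occurs exactly once.

Let groups $1,2,3$ consist of the entries equal to $-s_0$, $s$ and $1$. Let $X_g$ be the sum of the absolute values in group $g$, so that $X_2=s$ and $X_3\ge1$. Put $w_1=s_0^{\alpha-1}$, $w_2=s^{\alpha-1}$ and $w_3=1$. Eliminating $K$ from $h(s)=h(1)=0$ gives

$$
\lambda=\frac{\alpha s^{\alpha-1}(1-s)}{1-s^\alpha}.\tag{9}
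$$

By the mean value theorem, $w_2<\lambda<1$.

We now use the second-order condition. With $A_{ij}=u_iu_j^{\langle\alpha\rangle}(1+\gamma\mathbf 1\{i=j\})$,

$$
F\big((u_je^{\delta z_j})_j\big)=\sum_{i,j}A_{ij}e^{\delta(z_i+\alpha z_j)} .
$$

Stationarity gives $\sum A_{ij}(z_i+\alpha z_j)=0$ for every $z\in\mathbb R^k$, and hence also $\sum A_{ij}(z_i^2+\alpha z_j^2)=0$. Since

$$
(z_i+\alpha z_j)^2=(1+\alpha)(z_i^2+\alpha z_j^2)-\alpha(z_i-z_j)^2,
$$

the second derivative at $\delta=0$ is $-\alpha\sum A_{ij}(z_i-z_j)^2$. It must be nonnegative. If $z$ takes the value $Z_g$ on group $g$, this says

$$
Q_{12}(Z_1-Z_2)^2+Q_{13}(Z_1-Z_3)^2\ge Q_{23}(Z_2-Z_3)^2,\qquad Q_{gg'}=X_gX_{g'}(w_g+w_{g'}).
$$

The choice $Z=(0,-1/Q_{12},1/Q_{13})$ gives $1/Q_{12}+1/Q_{13}\le1/Q_{23}$, that is,

$$
\frac{X_3}{w_1+w_2}+\frac{X_2}{w_1+1}\le\frac{X_1}{w_2+1}.
$$

The definition of $\lambda$ can be written as $X_1(w_1+\lambda)=X_2(w_2+\lambda)+X_3(1+\lambda)$. Substituting for $X_1$ and clearing denominators, we get

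$$
X_3(1-w_1^2)(\lambda-w_2)\le X_2(w_2^2-w_1^2)(1-\lambda).
$$

Since $X_3\ge1$, $X_2=s$ and $w_2^2-w_1^2\le w_2^2(1-w_1^2)$, it follows that $\lambda-w_2\le sw_2^2(1-\lambda)$. By (9), this is equivalent to

$$
(1-s)\,\frac{1+s^{2\alpha-1}}2\le\frac{1-s^{2\alpha}}{2\alpha}=\int_s^1z^{2\alpha-1}\,dz .
$$

But the trapezoid rule strictly overestimates the integral of a strictly convex function. This is a contradiction.

So $u$ is a multiple of some $u(a,\rho)$ with $\rho>1$. The condition $S<0$ gives $a\rho<m$, and then $F(u)=0$ and (8) give $(a+\gamma)\rho<m$. The pair is admissible and $r(a,\rho)=r_0$. Hence the minimum in (3) is attained, $r_*=r_0>2$, and $F_{r_*}\ge0$.

*Step 3: interpolation.* Let $H=\mathbf 1\mathbf 1^\top+\gamma I$. For $r\ge2$,

$$
\frac d{d\delta}\|e^{-\delta H}u\|_r^r=-rF_r(e^{-\delta H}u).
$$

So for $\delta\ge0$, the matrix $e^{-\delta H}$ has norm at most $1$ on $\ell_{r_*}^k$ and at most $e^{-\gamma\delta}$ on $\ell_2^k$. A real matrix has the same $\ell_r\to\ell_r$ norm over $\mathbb R$ and over $\mathbb C$. The Riesz–Thorin theorem therefore bounds its norm on $\ell_r^k$ by $e^{-\vartheta\gamma\delta}$, where $1/r=\vartheta/2+(1-\vartheta)/r_*$. Differentiating at $\delta=0$ gives $F_r(u)\ge\vartheta\gamma\|u\|_r^r$ for all $u$. Finally, $\vartheta\ge2(r_*-r)/r_*^2$. ∎

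## B Minimax rates for dropout regression

### B.1 Proof of Theorem 3(i)

Discard the features of frequency zero. Splitting on whether $M>C_0W(\tau)$, Theorem 1(i) shows that for any distribution, any $\tau>0$ and any numbers $\omega_j\in[0,\bar\omega]$,

$$
\sum_j\omega_j\pi_j(\theta_j^*)^2\le\sum_j\omega_j\,\mathbb E[x_j^2M^2]\le C_0^2W(\tau)^2\Big(\sum_j\omega_j\pi_j+k\bar\omega\tau\Big).\tag{10}
$$

Put $R=(d/n)W(d\xi)^2$ and $\omega_j=\min(1,1/(n\pi_j))$. Then $\omega_j\le1/(n\xi)$ and $\sum_j\omega_j\pi_j\le d/n$. So (10) with $\tau=d\xi$ gives

$$
\sum_j\omega_j\,\mathbb E\big[x_j^2(1+M^2)\big]\le CR.\tag{11}
$$

*Step 1: the empirical norm.* Let $n_j=n\hat\pi_j$ be the number of examples in which feature $j$ is active. Define

$$
g_{ij}=x_{ij}\big(y_i-\langle\theta^*,x_i\rangle-\gamma\theta_j^*x_{ij}\big),\qquad g_j=\frac1n\sum_ig_{ij}.
$$

The empirical normal equations read $\big(\frac1n\sum_ix_ix_i^\top+\gamma\operatorname{diag}\hat\pi\big)(\hat\theta-\theta^*)=g$. Take the inner product with $\hat\theta-\theta^*$ and apply Cauchy–Schwarz. This gives

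$$
\gamma^2\|\hat\theta-\theta^*\|_{\hat\pi}^2\le\sum_{j:\,n_j>0}g_j^2/\hat\pi_j .
$$

Fix $j$ and condition on the set of examples in which $j$ is active. On that set the $g_{ij}$ are independent. By (1) they have mean zero and variance $\mathbb E[g_{1j}^2]/\pi_j$. Also $\Pr[n_j>0]\le n\pi_j\omega_j$. So the $j$-th term has expectation at most $\omega_j\mathbb E[g_{1j}^2]$. Since $g_{1j}^2\le Cx_{1j}^2(1+M^2)$, (11) gives

$$
\mathbb E\|\hat\theta-\theta^*\|_{\hat\pi}^2\le CR.\tag{12}
$$

*Step 2: the population norm.* Let $U=\{j:\hat\pi_j<\pi_j/2\}$ be the set of underrepresented features. For every $\theta$,

$$
\|\theta-\theta^*\|_\pi^2\le2\|\theta-\theta^*\|_{\hat\pi}^2+2\sum_{j\in U}\pi_j(\theta_j^*)^2+2\sum_{j\in U}\pi_j\theta_j^2.\tag{13}
$$

The Chernoff bound gives $\Pr[j\in U]\le e^{-n\pi_j/8}\le8\omega_j$. Hence, by (10) and (11),

$$
\mathbb E\sum_{j\in U}\pi_j\le\frac{8d}n,\qquad\mathbb E\sum_{j\in U}\pi_j(\theta_j^*)^2\le CR.\tag{14}
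$$

*Step 3: the fitted weights on $U$.* Unseen features have $\hat\theta_j=0$. Split the rest of $U$ into the sets

$$
U_l=\{j:n_j\ge1,\ 2^l<\pi_j/\hat\pi_j\le2^{l+1}\},\qquad l\ge1.
$$

Put $z_l=\max(2^l,n\xi)$ and $\tau_l=(d/n)e^{-z_l/16}$. A feature can lie in $U_l$ only if $n\pi_j\ge z_l$, and there are at most $d$ such features. Therefore

$$
\mathbb E\sum_{j\in U_l}\hat\pi_j\le\sum_{j:\,n\pi_j\ge z_l}\pi_je^{-n\pi_j/8}\le16\,\tau_l .
$$

Inequality (10) is deterministic. We may thus apply it to the empirical distribution, with $\tau=\tau_l$ and with the indicator of $U_l$ as the weights. This gives $\mathbb E\sum_{j\in U_l}\hat\pi_j\hat\theta_j^2\le C\tau_lW(\tau_l)^2$. Since $1\le d\xi/\tau_l\le z_le^{z_l/16}$, (4) yields

$$
\mathbb E\sum_{j\in U}\pi_j\hat\theta_j^2\le C\sum_{l\ge1}2^l\tau_lW(\tau_l)^2\le CR\sum_{l\ge1}z_l^2e^{-(1-\kappa)z_l/16}\le CR\sum_{l\ge1}z_l^{-1}\le CR.
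$$

Combining this with (12), (13), (14) and (2) completes the proof. ∎

### B.2 Proof of Theorem 3(ii)

**Lemma 7.** *Let $0<\eta\le\xi$, $p\xi\le c$ and $p\ge C\log(1/(p\xi))$. There are an integer $N$ with $\max(32,p/2)\le N\le p$, at least $2^{N/8}$ distributions $P_\sigma\in\mathcal P(\xi)$, and disjoint sets $E_\sigma\subset\mathbb R^p$, with the following properties.*

1. *Under $P_\sigma$, every $\theta\notin E_\sigma$ has excess risk at least $c\,pW(p\xi)^2\eta^2/\xi$.*
2. *Any two of the distributions have total variation distance at most $N\eta$ and Kullback–Leibler divergence at most $2N\eta^2/\xi$.*

*Proof.* Put $K=16/(1-q)$ and take the distribution of Theorem 1(ii) with $\tau=2Kp\xi$. It has $p_0\le p/2$ features. One of them, $j_0$, has a weight $w$ with $|w|\ge cW(p\xi)$, by (4).

Introduce $N=p-p_0$ new features, called clones. Whenever $j_0$ is active, replace it by at most one clone, choosing each clone with probability $K\xi/\pi_{j_0}$. These probabilities sum to at most $1/2$. The equations (1) still hold if every clone is given the weight $w$. From now on, let $\pi$, $\theta^\circ$ and $H=\mathbb E[xx^\top]+\gamma\Pi$ refer to this new distribution, where $\Pi=\operatorname{diag}\pi$. Each clone has frequency $K\xi$, and no feature has a smaller one.

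For $\sigma\in\{0,1\}^N$, form $P_\sigma$ by moving mass $\xi+\sigma_i\eta$ from $(0,0)$ to $(e_i,0)$, for each clone $i$. If $p\xi\le1/8$, mass at least $1/4$ remains on $(0,0)$. The total variation bound is immediate. The $\chi^2$ divergence is at most $N\eta^2/\xi+4N^2\eta^2\le2N\eta^2/\xi$, which proves property 2.

The perturbation leaves $\mathbb E[yx]$ unchanged. It replaces $H$ by $H_\sigma=H+V_\sigma$, where $V_\sigma$ is diagonal with entry $(\xi+\sigma_i\eta)/q$ at clone $i$ and zero elsewhere. So the minimizers $\theta_\sigma$ satisfy

$$
H_\sigma(\theta_\sigma-\theta^\circ)=-V_\sigma\theta^\circ,\qquad H_\sigma(\theta_\sigma-\theta_{\sigma'})=(V_{\sigma'}-V_\sigma)\theta_{\sigma'}.\tag{15}
$$

Since $\gamma\Pi\preceq H_\sigma\preceq C\Pi$, we have $\gamma\|v\|_\pi\le\|\Pi^{-1/2}H_\sigma v\|_2\le C\|v\|_\pi$ for all $v$. The first equation in (15) then gives

$$
\sum_{i\text{ clone}}(\theta_{\sigma,i}-w)^2\le\Big(\frac2{\gamma qK}\Big)^2Nw^2=\frac{Nw^2}{64}.
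$$

Hence $|\theta_{\sigma,i}|\ge|w|/2$ for all but at most $N/16$ clones.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{N/8}$ vectors $\sigma$ at pairwise Hamming distance at least $N/8$. For two of them, the second equation in (15) gives

$$
\|\theta_\sigma-\theta_{\sigma'}\|_\pi^2\ge c\,\frac N{16}\cdot\frac{w^2}4\cdot\frac{\eta^2}{q^2K\xi}\ge c\,pW(p\xi)^2\frac{\eta^2}\xi .
$$

Let $E_\sigma$ be the open $\|\cdot\|_\pi$-ball around $\theta_\sigma$ whose radius is half the least pairwise distance. Property 1 follows from $H_\sigma\succeq\gamma\Pi$. ∎

To prove Theorem 3(ii), apply the lemma with $\eta=c_1\sqrt{\xi/n}$, where $c_1\le1$. Since $\xi\ge1/n$, we have $\eta\le\xi$ and $\log(1/(p\xi))\le\log n$. The laws of the samples have pairwise divergence at most $2c_1^2N$. By Fano's inequality, for some $\sigma$ the estimator misses $E_\sigma$ under $P_\sigma$ with probability at least

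$$
1-\frac{2c_1^2N+\log2}{(N/8)\log2}.
$$

This is at least $1/2$ for small $c_1$, and property 1 gives the bound. ∎

### B.3 Proof of Proposition 4

Let $L=\lceil\log_4(16n)\rceil$, and use levels $0,\dots,L$ with two features each. Define $P$ as follows.

- With probability $1/2$, the example has one random feature of level $0$, and label $1$.
- With probability $2^{-l-1}$, for $1\le l\le L$, it has one random feature of level $l$, both features of level $l-1$, and label $0$.
- Otherwise it is $(0,0)$.

Giving weight $(-2)^l$ to level $l$ achieves zero risk.

Suppose $\theta$ has risk at most $1/100$ under $P$, and let $v_l$ be its average over level $l$. Jensen's inequality gives $|v_0-1|\le\sqrt2/10$ and $|v_l+2v_{l-1}|\le2^{(l+1)/2}/10$. Therefore

$$
\left|\frac{v_L}{(-2)^L}-1\right|\le\frac{\sqrt2}{10}\sum_{l\ge0}2^{-l/2}<\frac12 .
$$

Let $P'$ draw from $P$ with probability $1-1/(2n)$, and otherwise produce one random feature of level $L$ with label $0$. Under $P'$, the same $\theta$ has risk at least $v_L^2/(2n)\ge2$, while the zero vector has risk at most $1$. So no $\theta$ has excess risk at most $1/100$ under both distributions.

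The two laws of the sample are at total variation distance at most $1/2$. Under one of them, therefore, the estimator has excess risk above $1/100$ with probability at least $1/4$. ∎
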